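# THE SHARP RESOLUTION OF NOISY VALIDATION: EXACT CONSTANTS AND THE VALUE OF MORE READERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Repeated readings of a positive target can leave the better of two predictors unidentified. For a fixed panel with uncorrelated log errors bounded by $b$, Anonymous (2026) found the order of this obstruction under four kinds of measurement information. We determine its leading constant in all four cases, for zero-error resolution, population regret and large-sample regret. Our bounds are also uniform in the number $J$ of readers. Second-order information leaves a floor of order $b^3/J$, with a closed-form constant for even $J$. A third-order cap $\kappa$ leaves a floor of order $\min\{b^3/J,\ \kappa+b^4/\sqrt J\}$, so the cap loses its value once $J\gg b^{-2}$. The upper and lower constants agree except for capped classes in the window $J\asymp b^{-2}$, where they differ by a factor of at most two. The upper bound comes from a tilted calibration statistic. The lower bound turns extremal couplings of error vectors into admissible worlds with exactly the same observation law.

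## 1 INTRODUCTION

Someone who compares predictors through noisy readings can buy more objects, more readers, or better knowledge of the errors. Choosing among these requires knowing how far each purchase lowers the smallest risk gap that can be resolved.

Theorem 1 of Anonymous (2026) answers part of this question. For a fixed panel, the unresolved gap has order $b^3$ under second-order information and order $\kappa+b^4$ under a third-order cap. Sampling adds $n^{-1/2}$ to the regret. The constants are not determined, and neither is the effect of panel size: the upper bounds there do not decrease with $J$, while the lower-bound constructions give gaps of order $b^3/J^3$ and $b^4/J^4$.

We sharpen that theorem in three ways, under the same assumptions. **The constants:** two finite-dimensional moment problems give the exact small-noise frontier for every fixed panel. **The readers:** the cubic floor falls as $1/J$ and the quartic floor as $1/\sqrt J$, so the two cross. **The sample:** one explicit function joins the sampling-limited and information-limited regimes.

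**Relation to earlier work.** The model, the four interfaces and the use of opposite winners with a common observation law are due to Anonymous (2026). With independent errors, repeated measurements can identify the latent law (Kotlarski, 1967; Capitao-Miniconi et al., 2025). Ogut & Yin (2026) obtain partial identification from several measurements when the ambiguity comes from their curvature. The Gaussian regret function below, and the device of adding noise before thresholding, come from Stoye (2012). Yata (2025) generalizes that solution. Hirano & Porter (2009) and Montiel Olea et al. (2026) develop local asymptotics under point and partial identification, respectively. Duality for moment problems is classical (Karlin & Studden, 1966). Our contribution is the sharp identification width in the dependent-reader model, with a statistic and a construction that attain it.

## 2 MEASUREMENTS, INTERFACES AND COUPLED ERRORS

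**The model.** The input $H$ has a fixed law $\nu$. The target is $Y=e^T\in(0,1)$, and $J\ge3$ readers report $Z_j=T+\eta_j$. For a fixed $\theta\in(0,1)$ and unknown constants $G_j$,

$$
\begin{gathered}
|\eta_j|\le b,\qquad \mathbb E\eta_j^2=\theta b^2,\qquad \mathbb E[\eta_j\mid T,H]=0,\\
\mathbb E[\eta_j\eta_k\mid T,H]=0\ \ (j\ne k),\qquad \mathbb E[e^{\eta_j}\mid T,H]=G_j .
\end{gathered}\tag{1}
$$

The candidates are $f=m-w/2$ and $g=m+w/2$, where $0<m_-\le m(H)\le m_+<1$ and $0<w\le2\min\{m,1-m\}$. With $K=\mathbb E[wm]$, their squared-loss risks differ by

$$\Delta=R(f)-R(g)=2(\mathbb E[wY]-K).\tag{2}$$

**The interfaces.** The class $\mathcal C_2$ assumes only (1). The marginal class $\mathcal C_{3,\kappa}$ adds $|\mathbb E\eta_j^3|\le\kappa$ for every $j$. The signed class $\mathcal C_{\psi,\kappa}$ adds instead

$$|\mathbb E[(\eta_1-\eta_2)^2(\eta_1-\eta_3)]-\mathbb E\eta_1^3|\le\kappa .$$

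Exact transport, $\mathcal C_G$, supplies $G_j$.

**The values.** The resolution $\rho^\Delta$ is the infimum of gaps above which some never-wrong rule, given $P_{H,Z}$ and the interface, always commits. The minimax regret of a forced choice is $\mathcal V^{\rm pop}$ given $P_{H,Z}$, and $\mathcal V_n$ given $n$ independent panels. Rules may randomize.

**Two moment problems.** For $x\in\mathbb R^J$ put

$$U=\frac1J\sum_jx_j,\qquad D=x-U\mathbf 1,\qquad Q=\frac1J\sum_jD_j^2,\qquad P_r(x)=\sum_ja_jx_j^r .$$

The weights are $a_j=1/J$ for the marginal interface and $a=(1,0,\dots,0)$ for the signed one. Call a random vector *standard* if it lies in $[-1,1]^J$ and has mean zero and covariance $\theta I$. Thus $\xi=\eta/b$ is standard.

A *pair* is a coupling $(\xi,\xi')$ of standard vectors with $D(\xi)=D(\xi')$. Write $\langle q\rangle=\mathbb E[q(\xi)-q(\xi')]$ and define, over pairs,

$$\Omega_3=\max\{\langle U^3\rangle:\langle UQ\rangle=0\},\qquad \Omega_4=\max\,\langle P_4\rangle .\tag{3}$$

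By compactness and Carathéodory's theorem, finitely supported pairs attain both maxima. They depend only on $(J,\theta)$ and, for $\Omega_4$, on the weights.

**An example of a pair.** Let $J$ be even and put

$$\alpha=1-\frac1J,\qquad s=\frac{\theta}{\theta+J(1-\theta)},\qquad c_J=\frac{2\theta(1-\theta)}{\theta+J(1-\theta)}.\tag{4}$$

With probability $\alpha\theta$, let $\xi=\xi'$ be a uniform sign vector with sum zero. Otherwise let $\xi=-\xi'=V\mathbf 1$, with $V$ centered on $\{1,-s\}$. We have $\mathbb EV^2=s$, $\mathbb EV^3=s(1-s)$ and $(1-\alpha\theta)s=\theta/J$. Hence this is a pair, with $\langle UQ\rangle=0$ and $\langle U^3\rangle=c_J$.

**The sampling scale.** With $\bar\Phi$ the standard normal upper tail, set

$$
\begin{aligned}
\sigma^2&=4\max\{\mathbb E[w^2\mu(1-\mu)]:0\le\mu(H)\le1,\ \mathbb E[w\mu]=K\},\\
\mathcal S(d,t)&=\max_{x\ge0}\,(d+tx)\bar\Phi(x).
\end{aligned}\tag{5}
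$$

The last maximum is attained in $[0,1]$. By log-concavity, $\mathcal S(d,t)=d/2$ for $t\le d\sqrt{2/\pi}$. At the other extreme, $\mathcal S(0,t)\approx0.170\,t$.

## 3 INFORMATION AND PANEL SIZE DETERMINE THE EXACT RESOLUTION

**Theorem 1 (The sharp frontier).** *Fix $(\nu,m,w,\theta)$. Put $A=\Omega_3b^3/6$ and $B=\Omega_4b^4/24$, and define $\omega$ and $\zeta$ as follows.*

| Information | $\omega$ | $\zeta$ |
|---|---|---|
| Second order: $\mathcal C_2$ | $A$ | $1$ |
| Third order: $\mathcal C_{3,\kappa}$ or $\mathcal C_{\psi,\kappa}$ | $\min\{A,\ B+\kappa/3\}$ | $\max\{A,B\}/(A+B)$ |
| Exact transport: $\mathcal C_G$ | $0$ | $1$ |

*For each $\epsilon>0$ there are $b_0,n_0$, depending only on $(\epsilon,\nu,m,w,\theta)$, with the following property. For all $J\ge3$, $0<b\le b_0$, $\kappa\ge0$ and $n\ge n_0$, the values $\rho^\Delta$, $\mathcal V^{\rm pop}$ and $\mathcal V_n$ lie between $(1-\epsilon)\zeta$ and $1+\epsilon$ times, respectively,*

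$$2K\omega,\qquad K\omega/2,\qquad \mathcal S(K\omega,\ \sigma/\sqrt n).\tag{6}$$

*Always $\zeta\ge1/2$, and $\zeta\to1$ if $Jb^2\to0$ or $Jb^2\to\infty$. In particular, (6) is asymptotically exact for every fixed panel under all four interfaces.*

**Proposition 2 (The constants).** *For even $J$, $\Omega_3=c_J$. For odd $J$, $c_{J+1}\le\Omega_3\le c_J$. The constant $\Omega_4$ is positive, and $\Omega_4\sim8\sqrt{\theta\,\Gamma/J}$ as $J\to\infty$. For the signed interface $\Gamma=\theta(1-\theta)/4$. For the marginal interface,*

$$\Gamma=\begin{cases}4\theta/27,&\theta\le1/3,\\ \theta^2(1-\theta)^2,&1/3\le\theta\le2/3,\\ 4(1-\theta)/27,&\theta\ge2/3.\end{cases}$$

Thus, for even $J$ and second-order information,

$$\rho^\Delta\sim\frac{2K\,\theta(1-\theta)}{3\{\theta+J(1-\theta)\}}\,b^3\qquad(b\to0),$$

uniformly in $J$. For $K=.1$, $\theta=1/2$ and $J=4$ this is $b^3/150$. The arguments of Anonymous (2026) place the same quantity between about $6\times10^{-7}b^3$ and $b^3/60$.

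**Corollary 3 (Orders for every panel).** *For small $b$, uniformly in $J\ge3$, $\kappa\ge0$ and $n\ge1$, we have $\rho^\Delta\asymp\mathcal V^{\rm pop}\asymp\omega$ and $\mathcal V_n\asymp\omega+n^{-1/2}$. Here $\omega\asymp b^3/J$ for $\mathcal C_2$, and*

$$\omega\asymp\min\{b^3/J,\ \kappa+b^4/\sqrt J\}$$

*for both third-order interfaces.*

Indeed, Proposition 2 gives $\Omega_3\asymp1/J$ and $\Omega_4\asymp1/\sqrt J$, and $\mathcal S(d,t)\asymp d+t$. For $n<n_0$, use $\mathcal V_{n_0}\le\mathcal V_n\le1$. Fixing $J$ recovers the earlier theorem.

### 3.1 Readers lower the two floors at different speeds

Reader differences reveal $D$, so the hidden part of the error is $U$, whose variance is $\theta/J$. The average third moment has hidden part $U^3+3UQ$. The mean of $UQ$ can be of order $J^{-1/2}$. However, constancy of $G_j$ makes it visible through the dependence between the panel's mean and its spread. This explains the constraint in (3), and leaves only $\mathbb EU^3=O(1/J)$. Under a third-order cap the fourth moment matters instead. Its hidden part begins with $4UP_3(D)$, which is linear in $U$.

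Consequently, when $Jb^2\to\infty$, even the cap $\kappa=0$ gives no first-order improvement over $\mathcal C_2$. The constants also separate the two third-order interfaces. For a large fixed panel and $\kappa=0$, the signed interface has a strictly higher floor whenever $\theta\ne1/2$.

### 3.2 Extremal pairs can be hidden in one observation law

A pair matches only the reader differences. A lower bound needs the whole observed law to match, and (1) to hold at every target value. We spread the log target over a lattice that is wide relative to $b$, so that these conditions nearly hold. Components of small mass then move the remaining discrepancies between the two worlds and cancel them exactly. The condition $\langle UQ\rangle=0$ keeps that mass small. Appendix A.3 gives the construction.

## 4 CONCLUSION

Two moment problems and one variance determine the small-noise frontier. They show what readers, third-order information and objects each buy. For example, sampling beyond $n=\pi\sigma^2/(2K^2\omega^2)$ gives no further first-order gain whenever $\omega>0$ and $\zeta\to1$.

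Three refinements are not obtained here. For capped classes with $J\asymp b^{-2}$, the constant is determined only within a factor of two. At finite $J$, the constant $\Omega_4$ and the odd-panel $\Omega_3$ are characterized by (3) without a closed form. The threshold $b_0$ depends on $\theta$.

## A COMPLETE PROOF OF THE SHARP FRONTIER

Implied constants depend only on $(\nu,m,w,\theta)$, and also on $\epsilon$ when written $O_\epsilon$. They never depend on $J,b,\kappa$ or $n$. We use the identities

$$
\begin{gathered}
\frac1J\sum_j x_j^2=U^2+Q,\qquad \frac{\sum_{j\ne k}x_jx_k}{J(J-1)}=U^2-\frac Q{J-1},\\
\frac1J\sum_j (x_j^3-D_j^3)=U^3+3UQ .
\end{gathered}\tag{7}
$$

A standard vector therefore has $\mathbb EU^2=\theta/J$ and $\mathbb EQ=\alpha\theta$.

Put $W=0$ for the marginal interface and $W=(x_1-x_2)^2(x_1-x_3)$ for the signed one. In both cases $W$ is a function of $D$, and $\chi=P_3-W$ satisfies $b^3|\mathbb E\chi(\xi)|\le\kappa$.

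### A.1 The moment problems and their duals

**Lemma 4 (Correlated signs).** *Given symmetric numbers $|c_{jk}|\le1/J$ for $j\ne k$, there is a centrally symmetric sign vector with $\mathbb E\varepsilon_j\varepsilon_k=c_{jk}$. Its law is continuous in $(c_{jk})$.*

*Proof.* Draw a uniform maximum matching of the coordinates. Any two coordinates are matched with the same probability $p\ge1/J$. Independently across blocks, give matched coordinates fair signs with correlation $c_{jk}/p$, and give an unmatched coordinate a fair sign. □

*Proof of Proposition 2.* **The cubic constant.** Take $s$ from (4) and $\lambda_0=2s-s^2$. On the cube, $0\le Q\le1-U^2$, and

$$(U-1)(U+s)^2+(\lambda_0U+s^2)Q\le0 .$$

Indeed, the left side is affine in $Q$, is nonpositive at $Q=0$, and equals $-(1-s)^2U^2(1-U)$ at $Q=1-U^2$. Rearranging gives

$$U^3+\lambda_0UQ\le s^2(1-Q)+\lambda_0U+(1-2s)U^2 .\tag{8}$$

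For a standard vector the right side has mean $c_J/2$. Applying (8) to $\xi$ and $-\xi'$ shows that every pair obeys

$$\langle U^3\rangle+\lambda_0\langle UQ\rangle\le c_J .\tag{9}$$

The example in Section 2 attains this for even $J$. For odd $J$, delete one coordinate from the example with $J+1$ readers.

**Positivity of the quartic constant.** Take small symmetric $V,V'$ with common variance $v_0$ and $\mathbb EV^4>\mathbb EV'^4$. Add the same independent vector $\sqrt{\theta-v_0}\,\varepsilon$ to $V\mathbf 1$ and $V'\mathbf 1$, with correlations $-v_0/(\theta-v_0)$ from Lemma 4. This is a pair with $\langle P_4\rangle>0$.

**Quartic upper bound.** We claim that, uniformly over standard vectors as $J\to\infty$,

$$|\mathbb E[P_4(\xi)-P_4(D)]|\le(4+o(1))\sqrt{\theta\Gamma/J}.\tag{10}$$

This gives $\Omega_4\le(8+o(1))\sqrt{\theta\Gamma/J}$.

For marginal weights, the integrand is $4UP_3(D)+O(U^2)$. With $c=1+|U|$, averaging $(c\mp D_j)(D_j\pm Q/c)^2\ge0$ gives $|P_3(D)|\le cQ-Q^2/c$. Hence $P_3(D)^2\le Q^2(1-Q)^2+O(|U|)$. The stated $\Gamma$ is the least concave majorant of $q^2(1-q)^2$ on $[0,1]$, evaluated at $\theta$. Jensen and Cauchy–Schwarz give (10).

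For signed weights put $c=(1+\theta)/2$. Since $\mathbb E[U\xi_1]=\theta/J$, the mean in (10) is $4\mathbb E[U(\xi_1^3-c\xi_1)]+O(1/J)$. With $V=\xi_1^2$,

$$V(V-c)^2=(V-1)(V-\theta/2)^2+\{(1-2\theta)V+\theta^2\}/4 .$$

So $\mathbb E(\xi_1^3-c\xi_1)^2\le\theta(1-\theta)/4$, with equality when $V\in\{1,\theta/2\}$. Cauchy–Schwarz again gives (10).

**Quartic lower bound.** Given a centered law on $[-1,1]$, take $J$ equally spaced quantiles and center them. Shrink by a factor tending to one so that all entries are at most $1-J^{-1/4}$ in absolute value. A random permutation and a fair global sign produce a vector $D$.

For marginal weights, use the centered law on $\{1,-q\}$, where $q$ takes at most two values, $\mathbb Eq=\theta$ and $\mathbb Eq^2(1-q)^2=\Gamma$. For signed weights, use the symmetric law of variance $\theta$ whose square lies in $\{1,\theta/2\}$. In either case $\mathbb EQ\to\theta$. Mixing in, with probability $o(1)$, the zero vector or the vector built from fair signs makes $\mathbb EQ=\alpha\theta$.

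Put $c'=\mathbb ED_1^4/\mathbb ED_1^2$. In the signed case $c'\to c$, and in the marginal case $P_1(D)=0$. So the second moment of $P_3(D)-c'P_1(D)$ tends to $\Gamma$. Let $S$ be its positive multiple with $\mathbb ES^2=\theta/J$. Then $|S|=O(J^{-1/2})$ and $\mathbb ES=0$. The choice of $c'$, exchangeability and $\sum_jD_j=0$ give $\mathbb E[SD]=0$. For large $J$, $(D+S\mathbf 1,D-S\mathbf 1)$ is therefore a pair, and

$$\langle P_4\rangle=8\mathbb E[SP_3(D)]+O(J^{-3/2})=(8+o(1))\sqrt{\theta\Gamma/J}.\qquad\square$$

**Lemma 5 (Observable centering).** *For each $\epsilon>0$ and $J\ge3$ there are $\lambda\le3$ and Borel functions $h_3,h_4$ of $D$, with $\lambda,h_3=O_\epsilon(1/J)$ and $h_4=O_\epsilon(1)$, such that the following hold.*

*(i) A centered vector in the cube with uncorrelated coordinates of variances $\theta+O(b)$ satisfies*

$$|\mathbb E[U^3+\lambda UQ-h_3]|\le(1+\epsilon)\Omega_3/2+O_\epsilon(b/J).$$

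*(ii) A standard vector satisfies $|\mathbb E[P_4(\xi)-h_4]|\le(1+\epsilon)\Omega_4/2$.*

*Proof.* For $J\ge J_0(\epsilon)$ take $\lambda=\lambda_0$, $h_3=0$ and $h_4=P_4(D)$. The claims follow from (8), (10), Proposition 2 and $s=O(1/J)$.

Fix one of the finitely many remaining $J$, and let $0<\epsilon'\le\epsilon$. Consider all couplings in the cube with equal $D$. Their vectors

$$(\mathbb E\xi,\ \mathbb E\xi\xi^\top,\ \mathbb E\xi',\ \mathbb E\xi'\xi'^\top,\ \langle UQ\rangle,\ \langle U^3\rangle)$$

form a compact convex set. It contains $(0,\theta I,0,\theta I,0,t)$ for $t=\Omega_3$ but not for $t=(1+\epsilon')\Omega_3$. A functional strictly separating the latter point thus has a positive last coefficient, which we normalize to one. We obtain $q=U^3+\lambda UQ$ and polynomials $p_1,p_2$ of degree at most two with

$$q(x)-q(x')\le p_1(x)+p_2(x')\quad\text{for } x,x' \text{ in the cube with }D(x)=D(x').$$

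After shifting constants, each $p_i$ has mean $(1+\epsilon')\Omega_3/2$ at standard vectors. Define

$$h_3(d)=\max\{q(x)-p_1(x):x\in[-1,1]^J,\ D(x)=d\}.$$

This function is upper semicontinuous and satisfies $-p_2\le q-h_3\le p_1$, which proves (i). The same argument without the coordinate $\langle UQ\rangle$ proves (ii).

It remains to show $\lambda\le3$. Put $t=\min\{1,2/[(J+1)(1-\theta)]\}$ and let

$$(S,V)=\begin{cases}\big(\tfrac{1-\theta}2,\tfrac{1+\theta}2\big)&\text{with probability }2t\theta/(1+\theta),\\ (-\theta,0)&\text{with probability }t(1-\theta)/(1+\theta),\\ (0,\sqrt\theta)&\text{with probability }1-t.\end{cases}$$

Then $\mathbb ES=0$, $\mathbb E[S^2+V^2]=\theta$ and $\mathbb ES^2=t\theta(1-\theta)/2\le\theta/(J+1)$. Lemma 4 supplies an independent $\varepsilon$ with correlations $-\mathbb ES^2/\mathbb EV^2$. So $(V\varepsilon+S\mathbf 1,V\varepsilon-S\mathbf 1)$ is a pair, and by (7) it has

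$$\langle U^3\rangle+3\langle UQ\rangle=2t\theta(1-\theta)=\min\Big\{2\theta(1-\theta),\frac{4\theta}{J+1}\Big\}>c_J .$$

Since $\lambda_0\le1$, (9) forces $\langle UQ\rangle>0$ for this pair. It also satisfies $\langle U^3\rangle+\lambda\langle UQ\rangle\le(1+\epsilon')c_J$. For small $\epsilon'$ this gives $\lambda<3$. □

### A.2 A tilted calibration statistic and the upper bounds

Both $\bar Z=J^{-1}\sum_jZ_j=T+bU$ and $D=D(\xi)=D(Z)/b$ are observed. For probability weights $a$ put $X=\sum_ja_je^{Z_j}$ and $G=\sum_ja_jG_j$. Then $\mathbb E[X\mid T,H]=GY$.

**Lemma 6 (Calibration).** *Fix $\epsilon>0$ and let $b\le b_0(\epsilon)$. Each interface admits weights $a$, an exponent $0\le\beta=O_\epsilon(1)$ and a function $k(D)=1+O_\epsilon(b^2)$ such that, in every admissible world,*

$$\widetilde G=\frac{\mathbb E[e^{\beta\bar Z}k(D)]}{\mathbb E e^{\beta\bar Z}}\quad\text{satisfies}\quad|\widetilde G-G|\le(1+2\epsilon)\,\omega/2 .$$

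*Proof.* Under exact transport use one reader, $\beta=0$ and $k=G$.

Suppose $\omega=A$. Use uniform weights, $\beta=\alpha(1-\lambda/3)$, and

$$\Psi=\frac1J\sum_je^{bD_j},\qquad k=\Psi+\frac{b^2Q}{2(J-1)}+\frac{b^3h_3}6 .$$

Write $\mathbb E_*$ for expectation given $(T,H)$. Expanding $\mathbb E_*e^{b\xi_j}=\mathbb Ee^{b\xi_j}$ gives $\mathbb E_*\xi_j^2=\theta+O(b)$. We also have

$$\mathbb E_*U=0,\qquad \mathbb E_*U^2=\frac{\mathbb E_*Q}{J-1}\le\frac1J,\qquad \mathbb E_*[e^{bU}\Psi]=G .$$

Finally, $\beta-1=O_\epsilon(1/J)$ and $\Psi-G=b^2(Q-\theta)/2+O(b^3)$. Hence, with $\doteq$ denoting equality up to $O_\epsilon(b^4/J)$,

$$
\begin{aligned}
\mathbb E_*[e^{bU}(\Psi-G)]=G(1-\mathbb E_*e^{bU})&\doteq-\tfrac{b^2}2\mathbb E_*U^2-\tfrac{b^3}6\mathbb E_*U^3,\\
\mathbb E_*[(e^{\beta bU}-e^{bU})(\Psi-G)]&\doteq\tfrac{(\beta-1)b^3}2\mathbb E_*[UQ],\\
\mathbb E_*[e^{\beta bU}(k-\Psi)]&\doteq\tfrac{b^2}2\mathbb E_*U^2+\tfrac{\beta b^3}{2(J-1)}\mathbb E_*[UQ]+\tfrac{b^3}6\mathbb E_*h_3 .
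\end{aligned}
$$

Adding the three lines gives

$$\mathbb E_*[e^{\beta bU}(k-G)]\doteq-\tfrac{b^3}6\,\mathbb E_*[U^3+\lambda UQ-h_3].$$

Apply Lemma 5(i), multiply by $e^{\beta T}$ and integrate. Since $\mathbb Ee^{\beta\bar Z}\ge\mathbb Ee^{\beta T}$ by Jensen, we get $|\widetilde G-G|\le(1+\epsilon)A/2+O_\epsilon(bA)$.

Suppose instead $\omega=B+\kappa/3$. Let $R_b(x)=\sum_{i\ge5}(bx)^i/i!$. Use the interface's weights, $\beta=0$ and

$$k=1+\frac{\theta b^2}2+\frac{b^3W}6+\frac{b^4h_4}{24}+\sum_ja_jR_b(D_j).$$

As $R_b(\xi_j)-R_b(D_j)=O(b^5|U|)$, Lemma 5(ii) gives $|\widetilde G-G|\le\kappa/6+(1+\epsilon)B/2+O(bB)$. □

**Resolution.** The observed law places $\mathbb E[wY]=\mathbb E[wX]/G$ in an interval whose endpoints have ratio $1+(1+2\epsilon+o(1))\omega$. Commit whenever this interval excludes $K$. This rule is never wrong, and abstention implies $|\Delta|\le2K(1+2\epsilon+o(1))\omega$. Under exact transport $\Delta$ is identified, so both population values are zero.

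**The variance bound.** Let $\mu_*$ be $1/2+\gamma_0/w$ clipped to $[0,1]$, with $\gamma_0$ chosen by continuity so that $\mathbb E[w\mu_*]=K$. It maximizes $w^2\mu(1-\mu)+2\gamma_0w\mu$ pointwise, so it attains $\sigma^2>0$ in (5). Its first-order condition is $\{w^2(1-2\mu_*)+2\gamma_0w\}(Y-\mu_*)\le0$. Together with $Y^2\le Y$, this gives

$$4\mathbb E[w^2(Y-\mu_*)^2]\le\sigma^2-4\gamma_0\Delta .\tag{11}$$

**The rule.** Let $\widehat G$ be the empirical version of $\widetilde G$. Let $\widehat\Delta$ and $\widehat\sigma^2$ be the sample mean and variance of $2w(X/\widehat G-\mu_*)$. Put

$$d=(1+2\epsilon)K\omega,\qquad t=\max\{\sigma/\sqrt n,\ d\sqrt{2/\pi}\}.$$

Add centered Gaussian noise of variance $(t^2-\widehat\sigma^2/n)_+$ to $\widehat\Delta$, and choose $g$ if the result is positive.

**Its regret.** Take any sequence of parameters and worlds with $b\to0$ and $n\to\infty$. It suffices to bound the regret along subsequences. Always $\widehat G=1+O_\epsilon(b^2)$. If $\mathbb E[wY]<K/2$, then $\Delta<-K$, and Chebyshev's inequality gives regret $O(t^2)=o(t)$.

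Otherwise $\mathbb Ee^{\beta\bar Z}\ge(K/2)^{\max(1,\beta)}$. The empirical denominator falls below half its mean with probability $O_\epsilon(1/n)$, so $\mathbb E(\widehat G-\widetilde G)^2=O_\epsilon(b^4/n)$. Up to $o(t)$ in $L^2$, $\widehat\Delta$ is therefore the sample mean of the bounded variable $V=2w(X/\widetilde G-\mu_*)$. Lemma 6 and (11) give

$$|\mathbb EV-\Delta|\le d\{1+O_\epsilon(|\Delta|+b)\},\qquad \operatorname{Var}V\le\sigma^2+O_\epsilon(|\Delta|+b).$$

If $|\Delta|/t\to\infty$, Chebyshev gives regret $O_\epsilon(t^2/|\Delta|)=o(t)$.

In the remaining case, $|\Delta|/t\to x<\infty$ and $d/t\to d_0\le\sqrt{\pi/2}$. We have $\widehat\sigma^2-\operatorname{Var}V\to0$ in probability. By Lindeberg's theorem, the randomized statistic, centered at $\mathbb EV$ and divided by $t$, tends to $N(0,1)$. The regret divided by $t$ thus has upper limit at most $x\bar\Phi(x-d_0)$. This function of $x$ is log-concave and has nonnegative derivative at $d_0$, so its maximum is $\mathcal S(d_0,1)$.

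Since $\mathcal S(d,t)=\mathcal S(d,\sigma/\sqrt n)$, the upper bound on $\mathcal V_n$ follows. The bound on $\mathcal V^{\rm pop}\le\mathcal V_n$ follows by letting $n\to\infty$.

### A.3 Extremal pairs become worlds with one observation law

**Proposition 7 (Exact realization).** *Consider either third-order interface. Put $\kappa_0=\min\{A,\kappa/3\}$ and $s_0=(B+\kappa_0)/(A+B)$. Let $\epsilon$ be small in terms of $\theta$ alone, and let $b\le\epsilon^9$. Then there is a finitely supported random $(\tau,\tau',z)\in\mathbb R\times\mathbb R\times\mathbb R^J$, with $\tau,\tau'=O(\epsilon^{-3})$, such that:*

*(i) the errors $b(z-\tau\mathbf 1)$ and $b(z-\tau'\mathbf 1)$ satisfy the cap and (1), with conditioning on $\tau$ and on $\tau'$, respectively;*

*(ii) $r:=\mathbb Ee^{b\tau'}/\mathbb Ee^{b\tau}=1+(1+O(\sqrt\epsilon))\,s_0A$.*

*Proof.* Let $L=\lceil\epsilon^{-3}\rceil$. Choose $\ell\asymp\epsilon^3/\sqrt J$ with $1/\ell$ an even integer. The *sites* are the points of $\ell\mathbb Z\cap[-L-2,L+2]$.

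We build a positive measure $\Pi$ of mass $1+O(\epsilon)$ and normalize it at the end. Under $\Pi$, both $\tau$ and $\tau'$ are sites, and $\xi=z-\tau\mathbf 1$ and $\xi'=z-\tau'\mathbf 1$ lie in the cube. Write

$$\Pi_t(q)=\int_{\tau=t}q(\xi)\,d\Pi,\qquad \Pi'_t(q)=\int_{\tau'=t}q(\xi')\,d\Pi .$$

We need every $\Pi_t$ to annihilate

$$x_j,\qquad x_jx_k\ \ (j\ne k),\qquad e^{bx_j}-G_j,\tag{12}$$

and every $\Pi'_t$ to do the same with constants $G'_j$. The construction depends continuously on parameters $(u,y,\gamma_1,\dots,\gamma_J)\in[-1,1]^{J+2}$, which are chosen in Step 7.

**Step 1: a lattice pair.** Take finitely supported maximizers $\pi_3,\pi_4$ in (3). By averaging, make $\pi_3$ invariant under reader permutations and under $(\xi,\xi')\mapsto(-\xi',-\xi)$. Make $\pi_4$ invariant under $(\xi,\xi')\mapsto(-\xi,-\xi')$. Let a bar denote exchange of the two vectors. With $\delta=\sqrt\epsilon$, form

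$$\pi=(1-2\delta)\{s_0\pi_3+(1-s_0)\pi_4\}+\delta\tfrac{1+u}2(\pi_3+\bar\pi_4)+\delta\tfrac{1-u}2(\bar\pi_3+\pi_4).$$

Put $s_3=(1-2\delta)s_0+\delta u$ and $s_4=(1-2\delta)(1-s_0)-\delta u$.

Multiply both vectors by $1-2\ell$. Keeping $D$ fixed, round their means $U,U'$ independently. A value $(i+v)\ell$, with $i\in\mathbb Z$ and $|v|\le1/2$, goes to $(i\pm1)\ell$ with probabilities $(\frac12\pm v)^2/2$, and to $i\ell$ otherwise. This rounding is unbiased, has variance $\ell^2/4$, moves by at most $3\ell/2$ and commutes with reflection.

The rounded vectors lie in the cube, are centered, and share the covariance $(1-2\ell)^2\theta I+\frac{\ell^2}4\mathbf 1\mathbf 1^\top$. Each component keeps its symmetries, and keeps $\langle UQ\rangle=0$. In Steps 1–4, $\mathbb E$ and $\langle\cdot\rangle$ refer to this rounded law. It satisfies

$$
\langle U^3\rangle=s_3\Omega_3+O(\epsilon/J),\qquad \langle P_4\rangle=s_4\Omega_4+O(\epsilon/\sqrt J),\qquad \mathbb E[\chi(\xi)+\chi(\xi')]=0.\tag{13}
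$$

It also satisfies

$$\big\langle U\xi\xi^\top-\tfrac12U^2(\xi\mathbf 1^\top+\mathbf 1\xi^\top)\big\rangle=0,\qquad \mathbb E[U\xi_j\xi_k]=O(1/J)\ \ (j\ne k).\tag{14}$$

For the centrally symmetric components, both expressions in (14) are odd and have mean zero. For the exchangeable components, the first has entries $UD_jD_k+U^2(D_j+D_k)/2$, whose means are fixed multiples of $\mathbb E[UQ]$. The second has mean $\mathbb E[U^3-UQ/(J-1)]$ by (7).

**Step 2: the main component.** Fix a smooth probability density $\varphi$ supported in $[-1,1]$. Let $F''(t)=\varphi(t/L)/L$, with $F=0$ to the left of $-L$. Define

$$\nabla F(t)=F(t+\tfrac12)-F(t-\tfrac12),\qquad MF(t)=\tfrac12\{F(t+\tfrac12)+F(t-\tfrac12)\}.$$

Then $p=\nabla^2F\ge0$ is supported in $[-L-1,L+1]$ and has $p^{(i)}=O(L^{-1-i})$ for $i\le2$. Telescoping gives $\sum_{t\in\ell\mathbb Z}\ell p(t)=1$.

Draw $S$ with these probabilities, independently of the rounded pair. Set $z=S\mathbf 1+D$, $\tau=S-U$ and $\tau'=S-U'$. This component has mass one and contributes $\ell\,\mathbb E[p(t+U)q(\xi)]$ to $\Pi_t(q)$.

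**Step 3: long links equalize the quadratic conditions.** Define

$$
\begin{aligned}
v_1(t)&=-\ell\,\big\langle\nabla F(t+U)\,\xi\big\rangle,\\
v_2(t)&=-\ell\,\big\langle\nabla F(t+U)(\xi\xi^\top-\theta I)-MF(t+U)(\xi\mathbf 1^\top+\mathbf 1\xi^\top)\big\rangle .
\end{aligned}
$$

Since $F'''=O(L^{-2})$, we have $MF''-\nabla F'=O(L^{-2})$ and

$$
\begin{aligned}
\nabla F(t+U)&=\nabla F(t)+U\,\nabla F'(t)+O(L^{-2}U^2),\\
MF(t+U)&=MF(t)+U\,MF'(t)+\tfrac12U^2\,\nabla F'(t)+O(L^{-2}U^2).
\end{aligned}
$$

The displayed polynomial terms cancel in $v_1$ and $v_2$, by equality of the first two moments and by (14). Only the remainders contribute. They vanish for $|t|\ge L+3/2$.

We represent these remainders by signed measures of total mass zero on $[-\frac12,\frac12]^J$. For $x$ in the cube, the measure $\delta_{x/2}-\delta_{-x/2}$ has first and second moments $(x,0)$. The measure $2(\delta_{x/2}+\delta_{-x/2}-2\delta_0)$ has moments $(0,xx^\top)$. Averaging the latter over sign vectors represents $I$, and applying it to $(x\pm\mathbf 1)/2$ represents $x\mathbf 1^\top+\mathbf 1x^\top$ by polarization. As $\mathbb EU^2=O(1/J)$, linear combinations give a zero-mass signed measure $\mu_t$ with moments $(v_1(t),v_2(t))$ and total variation $O(\ell L^{-2}/J)$.

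For each lattice point $t$, add configurations with $z=t\mathbf 1+N$ of two kinds:

- $(\tau,\tau')=(t-\frac12,t+\frac12)$, with $N$ weighted by the positive part of $\mu_t$;
- $(\tau,\tau')=(t+\frac12,t-\frac12)$, with $N$ weighted by the negative part.

These links add

$$\int q(N+\tfrac12\mathbf 1)\,d\mu_{t+1/2}-\int q(N-\tfrac12\mathbf 1)\,d\mu_{t-1/2}$$

to $(\Pi_t-\Pi_t')(q)$. For $q=x$ this equals $\nabla v_1=-\ell\langle p(t+U)\xi\rangle$. For $q=xx^\top-\theta I$ it equals

$$\nabla v_2+(Mv_1)\mathbf 1^\top+\mathbf 1(Mv_1)^\top=-\ell\,\langle p(t+U)(\xi\xi^\top-\theta I)\rangle .$$

Both cancel the contribution of the main component. Thus at every site

$$\Pi_t(x)=\Pi'_t(x),\qquad \Pi_t(xx^\top-\theta I)=\Pi'_t(xx^\top-\theta I).\tag{15}$$

**Step 4: adjustable components.** Add the following, each of which preserves (15).

- *Short links.* For neighboring sites, give mass $\epsilon^2\ell/L$ to each of $(\tau,\tau')=(t,t+\ell)$ and $(t+\ell,t)$. Set $z=(t+\ell/2)\mathbf 1+N$, where the $N_j$ are independent, symmetric on $\{0,\pm\frac12\}$, and nonzero with probability $1/2$.
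- *Skew loops.* At each site give mass $\epsilon^2\ell/L$ to $\tau=\tau'=t$, with error $\pm\xi^\circ$ with probabilities $(1\pm y)/2$. For marginal weights, $\xi^\circ$ has independent centered coordinates on $\{1,-\frac12\}$. For signed weights, $\xi^\circ=(\varepsilon_1,\varepsilon_2,-\varepsilon_1\varepsilon_2,\varepsilon_4,\dots)$ with independent fair signs. Both choices are centered and uncorrelated, with $\mathbb E\chi(\xi^\circ)\ge1/4$.
- *Repair loops.* At each site give mass $\epsilon\ell/L$ to $\tau=\tau'=t$. Their error laws are chosen in Step 6.

The measure of $(\tau,\tau')$, and hence $r$, is now fixed. Moreover, for every site $t$,

$$\int|\tau-\tau'|\,d\Pi=O(J^{-1/2}),\qquad \Pi(\text{exactly one of }\tau,\tau'\text{ is}\le t)=O(J^{-1/2}).\tag{16}$$

For the main component this follows from $\mathbb E|U-U'|=O(J^{-1/2})$ and boundedness of $p$. For the links it follows from their masses and lengths.

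**Step 5: short links equalize the exponential conditions.** Define $\varrho$ by $e^{bx}=1+bx+b^2x^2/2+b^3\varrho(x)$. On $[-1,1]$ it is bounded by one and is 1-Lipschitz. Set

$$G_j=1+\theta b^2/2+b^3\gamma_j,\qquad G'_j=G_j/r=:1+\theta b^2/2+b^3\gamma'_j,$$

and consider the cumulative discrepancy

$$\mathcal F_j(t)=\sum_{t'\le t}e^{bt'}\big\{\Pi_{t'}(e^{bx_j}-G_j)-\Pi'_{t'}(e^{bx_j}-G'_j)\big\}.$$

It does not depend on the error laws of the loops. It vanishes at the last site, by the definition of $G'_j$. By (15),

$$b^{-3}\mathcal F_j(t)=\int\Big[\mathbf 1_{\tau\le t}\,e^{b\tau}\{\varrho(\xi_j)-\gamma_j\}-\mathbf 1_{\tau'\le t}\,e^{b\tau'}\{\varrho(\xi'_j)-\gamma'_j\}\Big]d\Pi .$$

At the last site, this identity and (16) give $\gamma'_j-\gamma_j=O(J^{-1/2})$. Using (16) again gives $\mathcal F_j(t)=O(b^3/\sqrt J)$ at every site.

On the short link $(t,t+\ell)$, change $P(N_j\ne0)$ by an amount $v$. Means and cross moments are unaffected. The only cumulative discrepancy that changes is $\mathcal F_j(t)$, and it changes by

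$$v\,\epsilon^2(\ell/L)\,e^{b(t+\ell/2)}\{\cosh(b/2)-1\}.$$

The coefficient of $v$ has order $\epsilon^8b^2/\sqrt J$. So a valid adjustment $v=O(b\epsilon^{-8})=O(\epsilon)$ makes $\mathcal F_j(t)=0$. Do this for every reader and every such link. The two worlds now have identical discrepancies in each condition of (12), at every site.

**Step 6: repair loops cancel the common discrepancies.** Exclude the repair loop at $t$ and measure in units of $\ell/L$. The remaining mass is $O(1)$, and

$$\Pi_t(x_j)=O(\epsilon^3/\sqrt J),\qquad \Pi_t(x_jx_k)=O(\epsilon^3/J),\qquad \Pi_t(x_j^2-\theta)=O(\epsilon^2).$$

For the main component, the first and third bounds follow from $p(t+U)=p(t)+O(L^{-2}|U|)$. The second follows from one more Taylor term and (14). Long links have mass $O(\epsilon^3/J)$ in these units. Short links have means $\pm\ell/2$ and cross moments $\ell^2/4$. Skew loops contribute only to the third bound.

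To enforce (12), the repair loop therefore needs a law with prescribed values

$$\mathbb Ex_j=O(\epsilon^2/\sqrt J),\qquad \mathbb Ex_jx_k=O(\epsilon^2/J),\qquad 2b^{-2}\,\mathbb E[e^{bx_j}-1-bx_j]=\theta+O(\epsilon).$$

Take $x_j=I_j\varepsilon_j$, where the $I_j$ are Bernoulli$(p_j)$ variables, independent of each other and of a sign vector $\varepsilon$. Then

$$\mathbb E[e^{bx_j}-1-bx_j]=p_j(\cosh b-1)+(\sinh b-b)\,\mathbb Ex_j ,$$

which determines $p_j=\theta+O(\epsilon)\in(0,1)$. The signs then need means $e_j=O(\epsilon^2/\sqrt J)$ and cross moments $e_{jk}=O(\epsilon^2/J)$. Use the equal mixture of independent signs with means $2e_j$ and the law from Lemma 4 with $c_{jk}=2e_{jk}-4e_je_k$.

Now (12) holds exactly in both worlds. The worlds also have the same reader variances. Indeed, they share all $\mathbb E(\xi_j-\xi_k)^2$, their cross moments vanish, and $J\ge3$.

**Step 7: choosing the parameters.** Normalize $\Pi$ and write $\mathbb E_\Pi$ and $\langle\cdot\rangle_\Pi$ for the result. Outside the main component, $\tau$ and $\tau'$ have the same marginal measure. Hence, by (13),

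$$r-1=-(1+O(\epsilon))\langle e^{-bU}\rangle=s_3A+O(\epsilon A).\tag{17}$$

With the interface's weights, $G-G'=(1+O(\epsilon))(r-1)$. Loops contribute nothing to $\langle P_4\rangle_\Pi$, and links contribute $O(\epsilon/\sqrt J)$. Taylor expansion, (13) and (16) therefore give

$$G-G'=\tfrac{b^3}6\langle\chi\rangle_\Pi+s_4B+O(\epsilon B).\tag{18}$$

Since $s_0A-(1-s_0)B=\kappa_0$, comparing (17) and (18) shows that

$$E_1:=\tfrac{b^3}6\langle\chi\rangle_\Pi-(1-2\delta)\kappa_0=\{\delta u+O(\epsilon)\}(A+B).$$

So $E_1$ has the sign of $u$ at $u=\pm1$.

Next let $E_2=\mathbb E_\Pi[\chi(\xi)+\chi(\xi')]$. The main component and the short links contribute zero, by symmetry. Long links contribute $O(\epsilon^3)$. Repair loops also contribute $O(\epsilon^3)$: their mass is $O(\epsilon)$, and each cubic monomial has mean $O(\max_j|e_j|)$ because it has an odd exponent. Skew loops contribute $y$ times a positive quantity of order $\epsilon^2$. So $E_2$ has the sign of $y$ at $y=\pm1$.

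Apply Brouwer's theorem to the continuous self-map of $[-1,1]^{J+2}$ given by

$$u\mapsto\operatorname{clip}(u-E_1),\qquad y\mapsto\operatorname{clip}(y-E_2),\qquad\gamma_j\mapsto\mathbb E_\Pi\varrho(\xi_j),$$

where clipping is to $[-1,1]$. At a fixed point, the boundary signs force $E_1=E_2=0$. The identity $\mathbb E_\Pi e^{b\xi_j}=G_j$ then reads $\mathbb E_\Pi\xi_j^2=\theta$. Both worlds have

$$b^3|\mathbb E_\Pi\chi|=3(1-2\delta)\kappa_0\le\kappa .$$

For signed weights this is the required cap. For marginal weights, apply an independent uniform permutation to the readers. This preserves (1) and gives the cap for every reader. Part (i) follows.

Finally, (17) gives $G-G'=s_0A+O(\delta A)$. Equation (18) with $E_1=0$ gives $G-G'=(1-2\delta)s_0A+O(\delta B)$. Since $s_0A\ge\min\{A,B\}/2$, one of these two estimates proves (ii). □

### A.4 The structural and sampling obstructions combine

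From the definitions, $s_0A\ge\zeta\omega$. For $\mathcal C_2$, apply Proposition 7 with $\kappa=3A$, so that $s_0=1$. For $\mathcal C_G$, take $\tau=\tau'=0$ and independent fair $z_j=\pm\sqrt\theta$. Then $r=1$, and both worlds receive the same side information.

Let $(H,Y_0)$ be independent of $(\tau,\tau',z)$, with $Y_0\in[\epsilon,1-\epsilon]$. For a constant $c$ between $\mathbb Ee^{b\tau}$ and $\mathbb Ee^{b\tau'}$, define

$$Y_-=Y_0e^{b\tau}/c,\qquad Y_+=Y_0e^{b\tau'}/c,\qquad Z=\log(Y_0/c)\,\mathbf 1+bz .\tag{19}$$

For small $b$, both worlds are admissible. They use the same kernel from $(H,Y_0)$ to $(H,Z)$.

**Population values.** Take $Y_0=m(H)$, so that the observed laws coincide. As $c\downarrow\mathbb Ee^{b\tau}$, the gap $\Delta_-$ stays negative while $\Delta_+\to2K(r-1)$. A never-wrong rule must abstain on this law, so $\rho^\Delta\ge2K(r-1)$.

At the midpoint value of $c$, the gaps are $\pm2K(r-1)/(r+1)$. The two error probabilities sum to one, so $\mathcal V^{\rm pop}\ge K(r-1)/(r+1)$.

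**Finite samples.** Keep the midpoint $c$ and put

$$\mu_\epsilon=(1-\sqrt\epsilon)\mu_*+\sqrt\epsilon\,m,\qquad v_\epsilon=(\mu_\epsilon-\epsilon)(1-\epsilon-\mu_\epsilon),\qquad\sigma_\epsilon^2=4\mathbb E[w^2v_\epsilon].$$

For small fixed $\epsilon$, $v_\epsilon$ is bounded away from zero. Also $\mathbb E[w\mu_\epsilon]=K$, and $\sigma_\epsilon\to\sigma$ as $\epsilon\to0$.

For $x\in[0,1]$, let $Y_0\in\{\epsilon,1-\epsilon\}$ have conditional mean $\mu_\epsilon\pm2xwv_\epsilon/(\sigma_\epsilon\sqrt n)$ in world $\pm$. By (2) and (19),

$$\Delta_\pm=\pm(1+o(1))\{K(r-1)+x\sigma_\epsilon/\sqrt n\}.$$

The perturbation direction has Fisher information $4\mathbb E[w^2v_\epsilon]/\sigma_\epsilon^2=1$. By Taylor expansion and the central limit theorem, the log likelihood ratio of $n$ copies of $(H,Y_0)$ tends to $N(\pm2x^2,4x^2)$. The same holds along any convergent sequence of values of $x$. The Neyman–Pearson lemma then bounds the sum of the two testing errors below by $2\bar\Phi(x)-o(1)$, uniformly in $x\in[0,1]$. This experiment involves neither $b$ nor $J$, and the common kernel (19) cannot reduce its errors. Maximizing over $x$ yields

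$$\mathcal V_n\ge(1-o(1))\,\mathcal S\big(K(r-1),\ \sigma_\epsilon/\sqrt n\big).$$

Finally, $r-1\ge(1-O(\sqrt\epsilon))\zeta\omega$ and $\mathcal S(\zeta d,t)\ge\zeta\mathcal S(d,t)$. Since $\epsilon$ is arbitrary, all three lower bounds follow. The statement about $\zeta$ follows from $B/A\asymp b\sqrt J$. Together with Section A.2, this proves Theorem 1. □
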